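# BLUR: Pure Joint Differential Privacy for Sparse Linear Policies Has a Sharp Threshold at ε = log K

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear policies are a standard way to personalize decisions. Existing private algorithms learn them by assuming a reward model and publishing a private estimate of its parameter. We study $K$-armed contextual bandits with i.i.d. users and no reward model, under pure $\epsilon$-joint differential privacy (JDP) for both contexts and rewards. We show that learnability has a sharp threshold. If $\epsilon<\log K$, every algorithm has linear worst-case regret against the best 2-sparse linear policy. If $\epsilon>\log K$, a new algorithm, **B**lockwise **L**ikelihood **U**ndoing by **R**ejection (BLUR), has regret $o(T)$ uniformly over all distributions. This upper bound extends to every semialgebraic policy class of bounded complexity. Algorithms that publish a private model have linear regret at every $\epsilon$, so BLUR needs a different approach. Its main component, a jointly private universal predictor, cancels accumulated privacy loss by rejection sampling. The results are information-theoretic: we claim neither an efficient algorithm nor a polynomial rate.

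## 1 INTRODUCTION

In a contextual bandit, a learner sees the features of a user, selects one of $K$ arms, and observes the reward of that arm. A sparse linear policy selects the arm maximizing $x_a^\top\beta$ for a sparse vector $\beta$. Features and rewards are often personal data. Joint differential privacy (Kearns et al., 2014; Vietri et al., 2020) asks that the arms given to all other users reveal little about any one user.

Chakraborty, Roy and Basu (2024) asked what JDP costs in sparse linear contextual bandits. Their algorithm, FLIPHAT, acts greedily on a private estimate of $\beta$. Their lower bound goes in the opposite direction, from a JDP policy to a private estimator. Both halves thus identify *acting privately* with *learning a private model*. Both also assume that rewards are linear.

*Example.* A clinic wants to do as well as the best rule that ranks $K$ treatments by a weighted sum of two scores. Outcomes need not be linear in the scores. Under pure privacy, no number of patients suffices, uniformly over populations, to publish a good rule. But the clinic does not have to publish one. It only has to treat each patient on arrival.

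**Related Work: Private Prediction.** Pure private learning is impossible for classes of infinite Littlestone dimension, such as linear policies (Feldman and Xiao, 2015). The same holds for approximate privacy with sufficiently small inverse-polynomial $\delta$ (Alon et al., 2019). A single prediction can be made with pure privacy for any VC class (Dwork and Feldman, 2018; Dagan and Feldman, 2020). Composing such predictions, however, needs $\epsilon\to\infty$ for the average regret to vanish.

With $\delta>0$, many predictions are possible (Bassily et al., 2018; Yan, 2026), even when the queries are themselves protected (Naor et al., 2023; Stemmer, 2024). Jointly private prediction on adversarial sequences has been studied for Littlestone classes, again with $\delta>0$ (Kaplan et al., 2023; Sanyal, 2026). Two questions remain.

1. *Can a pure JDP learner compete with linear policies, although it cannot publish a good policy?*
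2. *If so, at which privacy levels?*

**Contributions.** We answer both questions at every level except the critical point itself.

1. *Regret Lower Bound:* For every $\epsilon<\log K$, the minimax regret is linear, already in dimension two (Theorem 3.2). Additional users therefore cannot buy stronger privacy.
2. *Algorithm and Regret Analysis:* For every $\epsilon>\log K$, BLUR has sublinear regret (Theorems 5.1 and 5.2). To our knowledge, no pure JDP learner with sublinear regret was known for linear policies at any fixed $\epsilon$.
3. *Acting versus Publishing:* Every algorithm that works through a private model has linear regret at every $\epsilon$ (Proposition 3.3). Hence JDP learning does not reduce to private estimation in general.
4. *A Jointly Private Universal Prior:* We construct an online process whose privacy loss is arbitrarily close to $\log K$, and which gives substantial probability to the actions of every simple policy near a given stable one (Theorem 4.1).

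## 2 PROBLEM FORMULATION

User $t\in[T]$ has a context $x_t=(x_{t,1},\dots,x_{t,K})\in\mathbb R^D$, with $D=dK$ and $K\ge2$, and a reward vector $\mathbf r_t\in[0,1]^K$. The pairs $(x_t,\mathbf r_t)$ are i.i.d. from an arbitrary unknown distribution. The learner sees $x_t$, chooses $a_t\in[K]$, and observes $\mathbf r_t(a_t)$. Its regret against a policy class $\Pi$ is
$$R(T)=T\sup_{\pi\in\Pi}\mathbb E[\mathbf r_1(\pi(x_1))]-\mathbb E\sum_{t\le T}\mathbf r_t(a_t).$$
We write $\Pi_{s,d}$ for the class of policies $x\mapsto\arg\max_a x_a^\top\beta$ with $\|\beta\|_0\le s$, ties going to the smallest index.

Our upper bound covers a larger class. An *$m$-partition* divides $\mathbb R^D$ into cells according to the signs, in $\{-,0,+\}$, of at most $m$ affine functions. A function or set is *$m$-simple* if it, or its indicator, is constant on the cells of some $m$-partition. Linear policies are $K^2$-simple. After mapping $x$ to its monomials, every semialgebraic class of bounded complexity also consists of $m$-simple policies for some fixed $m$.

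**Joint DP.** Two datasets $\mathcal D,\mathcal D'$ are $t$-neighbors if they differ only in $(x_t,\mathbf r_t)$. Let $\mathcal A_{-t}(\mathcal D)$ denote all actions except $a_t$.

**Definition 2.1.** An algorithm $\mathcal A$ is $\epsilon$-JDP if, for all $t$, all $t$-neighbors and all events $E$,
$$\mathbb P(\mathcal A_{-t}(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A_{-t}(\mathcal D')\in E).$$

Privacy is required on all datasets. The i.i.d. assumption is used only for regret.

**Connection with Prior Works.** With linear rewards, known regret bounds degrade smoothly as $\epsilon$ decreases (Shariff and Sheffet, 2018; Chakraborty et al., 2024; Chen et al., 2025; Zhou, 2026). The constant $\log2$ appears in Claim 13 of Shariff and Sheffet (2018), but that claim concerns ordinary DP, under which a user's own action is exposed. Luu (2026) shows that hiding this action can improve regret rates even without contexts. In our setting it determines whether learning is possible.

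**Table 1:** Comparison with prior works.

| Paper | Comparator | Reward model | Privacy |
|---|---|---|---|
| Chakraborty et al. (2024) | sparse linear | linear | $\delta>0$ |
| Kaplan et al. (2023) | Littlestone class | realizable labels | $\delta>0$ |
| Naor et al. (2023) | VC class | realizable labels | $\delta>0$ |
| Dwork and Feldman (2018) | VC class | arbitrary labels | $\delta=0$, one prediction |
| **This paper** | **sparse linear** | **arbitrary** | **$\delta=0$, threshold $\log K$** |

## 3 LOWER BOUNDS ON REGRET

**Definition 3.1 (Minimax regret).** $R^{\rm minimax}_\epsilon(T)$ is the infimum, over $\epsilon$-JDP algorithms, of the supremum, over distributions, of the regret against $\Pi_{s,d}$.

**Theorem 3.2 (Lower Bound).** *Let $d\ge s\ge2$ and $g=\log K-\epsilon>0$. For every $T$,*
$$R^{\rm minimax}_\epsilon(T)\ \ge\ \frac{g^2}{16\log K\,\log(4K/g)}\;T .$$
*The hard instances have contexts in $[-1,1]^D$, and their optimal policy lies in $\Pi_{2,d}$.*

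Following Hsu et al. (2014), we call an algorithm a *billboard* algorithm if $a_t=f_t(x_t)$, where the random map $f_t$ is $\epsilon$-DP in the data of the earlier users.

**Proposition 3.3.** *For every $\epsilon<\infty$ and all large $T$, every billboard algorithm has worst-case regret at least $T/8$ against $\Pi_{2,d}$.*

*Implications.* Below $\log K$, no algorithm learns. Above it, a successful algorithm must use the fact that a user sees one action and not the rule behind it.

*Proof Technique.* Linear policies shatter $K$-ary trees of every depth. We place the users along a random branch and add them to the dataset in order of depth. Each addition gains at most a factor $e^\epsilon$, and forces the algorithm to guess one of $K$ new symbols. The use of such trees is due to Feldman and Xiao (2015), and Proposition 3.3 is essentially their bound. Proofs are in Appendix B.

## 4 A GENERIC TOOL: A JOINTLY PRIVATE UNIVERSAL PRIOR

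Let $\Sigma_\eta$ be the set of distributions on $[K]$ whose entries are all at least $\eta$, with the Euclidean norm. For a rule $q:\mathbb R^D\to\Sigma_\eta$, write $\|q\|=\sup_z\|q(z)\|$. For sequences $a,x$, write $q(a\mid x)=\prod_tq(a_t\mid x_t)$.

A *log* $H$ is a list of records of fixed length, and neighboring logs differ in one record. Given a horizon $n$, a family of rules $p_H:\mathbb R^D\to\Sigma_\eta$ is *$\kappa$-stable* if $\|p_H-p_{H'}\|\le\kappa/n$ for neighbors. An *online process* $P(a\mid H,x)$ generates $a_1,\dots,a_n$ in order, without looking at future contexts.

**Theorem 4.1.** *Fix $\gamma\in(0,\frac12]$, $\eta\in(0,\frac1K]$ and $\kappa\ge1$, and put*
$$\xi=\gamma\eta/40,\qquad L=\lceil1/\xi\rceil,\qquad\Lambda=L^2 .$$
*Let $0<\omega\le\xi/(\kappa\Lambda^L)$, $m\ge1$ and $\alpha>0$. There is an integer $b$ such that the following holds for all large multiples $n$ of $b$. There is a set of "regular" sequences in $(\mathbb R^D)^n$ and, for every $\kappa$-stable family, an online process $P$, such that:*

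*(i) An i.i.d. sequence from any distribution is regular with probability at least $1-\alpha$.*

*(ii) If $x,x'$ differ only at time $t$ and $H,H'$ are neighbors, then*
$$\sum_{a_t}P(a\mid H,x)\le Ke^{5\gamma}\sum_{a_t}P(a\mid H,x'),\qquad P(a\mid H,x)\le e^{5\gamma}P(a\mid H',x).$$

*(iii) Suppose that $x$ is within Hamming distance $\omega n$ of a regular sequence, and that $q:\mathbb R^D\to\Sigma_\eta$ is $m$-simple with $\|q-p_H\|\le\xi$. Then, for every $a\in[K]^n$,*
$$P(a\mid H,x)\ge e^{-\gamma\omega n/4}\,q(a\mid x).$$

*Proof Technique.* We cut time into blocks of length $b$. Within a block, actions follow a random histogram whose cells are built from a small sample of earlier contexts. One block leaks almost nothing, but the leakage adds up over blocks.

To cancel it, the process survives each block with a probability chosen so that the likelihood of surviving with a given transcript is proportional to a prescribed function $\Psi$. Otherwise it plays uniformly from then on. Dying is always likely, so it reveals little.

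We make $\Psi$ satisfy two approximate inequalities. Deleting a user does not decrease it. Inserting a user and summing over that user's $K$ actions does not decrease it either. The sum therefore lies between $\Psi$ and $K\Psi$, up to small factors. **This is the source of the constant $\log K$.**

The main difficulty is to show that $\Psi$ is not too small. This is a game against an adversary who inserts and deletes users. We win it by moving the actions of inserted users gradually towards uniform wherever insertions crowd together, using a tower of $L+1$ partitions. The proof is in Appendix C.

The definition of $\Psi$ is in the spirit of Lipschitz extensions of private algorithms (Borgs et al., 2018). Beimel et al. (2015) use, in an offline setting, the related fact that one new point at most doubles the number of labelings of a sample. Playing uniformly on inserted users resembles abstention under adversarial injections (Goel et al., 2023).

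## 5 BLUR: ALGORITHM DESIGN & REGRET ANALYSIS

### 5.1 Algorithm Design

BLUR takes a comparator complexity $m_*$, an accuracy $\alpha\in(0,\frac12)$ and a slack $\gamma\in(0,\frac12]$. The remaining constants are fixed in Appendix D. It has three components.

*First*, it explores and then forms a stable rule by averaging over subsamples, as is standard in private prediction (Dwork and Feldman, 2018; Dagan and Feldman, 2020). Let $H$ be the log of $n_0$ exploration records $(x_t,a_t,\mathbf r_t(a_t))$. For $I\in[n_0]^k$, let $\pi_I$ be an $m_*$-simple policy maximizing $\sum_{t\in I}\mathbf r_t(a_t)\mathbb 1\{\pi(x_t)=a_t\}$. With $I$ uniform, set
$$p_H(a\mid z)=(1-\alpha)\,\mathbb P_I(\pi_I(z)=a)+\alpha/K .$$

*Second*, it watches for irregular contexts by the sparse vector technique (Dwork et al., 2009). Renumber the remaining users $1,\dots,n$. Let $\mathrm{dist}_t$ be the Hamming distance from $(x_1,\dots,x_t)$ to the nearest prefix of a regular sequence.

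*Third*, with small probability it runs the prior $P$ instead. The first two components fail to be private on rare transcripts. The prior gives these transcripts so much more probability that the failures become negligible.

> **Algorithm 1: BLUR**
>
> 1. Let $n$ be the largest multiple of $b$ not exceeding $(1-\alpha)T$. Play uniformly for $n_0=T-n$ rounds and form $p_H$.
> 2. Draw $\nu_0,\dots,\nu_n$ independently, with $\mathbb P(\nu=i)\propto e^{-\gamma i}$ on $\{0,1,\dots\}$. Set $\Theta=\lceil\sqrt n\rceil+\nu_0$.
> 3. Toss a coin with bias $\alpha$. On heads, or if $\Theta>\omega n$, draw $u$ uniformly from $\{0,\dots,n\}$. Serve the next $u$ users by $P(\cdot\mid H,x)$ and the rest uniformly.
> 4. Otherwise, draw $a_t\sim p_H(\cdot\mid x_t)$ while $\mathrm{dist}_t+\nu_t\le\Theta$. From the first violation on, play uniformly.

**Theorem 5.1.** *There is $T_0=T_0(K,D,m_*,\alpha,\gamma)$ such that BLUR is $(\log K+6\gamma)$-JDP for all $T\ge T_0$.*

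### 5.2 Regret Analysis

We need no margin, eigenvalue or anti-concentration condition, and no bound on the contexts.

**Theorem 5.2 (Regret bound for BLUR).** *For $T\ge T_0$ and every distribution, the regret of BLUR against the class of all $m_*$-simple policies is at most $6\alpha T$.*

Taking $\gamma=\min\{\frac12,(\epsilon-\log K)/6\}$, letting $\alpha\to0$, and using Theorem 3.2 gives our main result.

**Corollary 5.3 (Sharp threshold).** *For all fixed $K\ge2$ and $d\ge s\ge2$,*
$$R^{\rm minimax}_\epsilon(T)=\begin{cases}\Theta(T),&\epsilon<\log K,\\ o(T),&\epsilon>\log K.\end{cases}$$

We note four implications.

1. *Dependence on $d$ and $s$:* The threshold depends only on the number of arms. It is the same for every semialgebraic class of bounded complexity that contains $\Pi_{2,d}$.
2. *Contexts versus rewards:* BLUR reads rewards only during exploration, and the proof gives those users privacy $6\gamma$. The irreducible cost $\log K$ thus falls on contexts alone.
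3. *Linear rewards in high dimension:* Given any finite list of linear policies $\pi_j$, use the indicators $\mathbb 1\{\pi_j(x)=a\}$ as features of arm $a$. For a list of length $K^{T^2}$, the instances of Theorem 3.2 become well-specified 1-sparse linear bandits. Theorem 5.2 does not depend on the length of the list. So for these problems, sublinear regret uniformly in the number of features is possible above $\log K$ and impossible below it.
4. *Pure versus approximate privacy:* If $\log(1/\delta)=o(T)$, advanced composition shows that simply playing $p_H$ is $(o(1),\delta)$-JDP. No threshold arises in that regime.

## 6 CONCLUSION

Under pure JDP, sparse linear policies can be learned when $\epsilon>\log K$ and cannot be learned when $\epsilon<\log K$. Above the threshold, the learner acts almost optimally although it could never publish a good policy.

Three questions remain open. Our $T_0$ is extremely large in $1/\alpha$, so the optimal rate above the threshold is unknown, as is the existence of an efficient algorithm. We do not settle the case $\epsilon=\log K$. Finally, our proof uses the geometry of halfspaces through Lemma A.1, and we do not know whether finite VC dimension suffices.

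## A BACKGROUND ON SIMPLE SETS

For fixed $m$ and $D$, the $m$-simple sets have finite VC dimension. We use three standard facts about such classes. All constants are independent of the underlying distribution.

- **(V1)** The expected supremum of the deviation between empirical and true probabilities tends to zero with the sample size (Vapnik and Chervonenkis, 1971). The same holds when observations carry bounded weights.
- **(V2)** For every $\theta>0$ there is a sample size at which, with probability at least $1/2$, the sample meets every set in the class of mass greater than $\theta$ (Haussler and Welzl, 1987).
- **(V3)** The dual class has finite VC dimension (Assouad, 1983). By (V1), every mixture of $m$-simple policies is therefore within any given distance, uniformly over contexts, of an average of boundedly many of them.

A *wedge* is a set $\{z:\ g_i(z)>0>g_j(z)\text{ for some }i,j\}$ defined by at most $D+1$ affine functions $g_i$. For a partition $\mathcal P$ and a set $G$, let $[G]_{\mathcal P}$ be the union of the cells that meet $G$. The next lemma is a form of the classical cutting argument (Clarkson, 1987; see also Braverman et al., 2021).

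**Lemma A.1.** *(a) Each finite list $U$ of points determines a partition $\mathcal Q(U)$, defined by a number of affine functions bounded in terms of $|U|$ and $D$, with the following property. For every affine $f$ there is a wedge $W_f$ that is a union of cells and is disjoint from $U$, such that $\operatorname{sign}f$ is constant on each cell outside $W_f$.*

*(b) For all $k$ and $\tau>0$ there is $k'(k,\tau)$ such that every probability measure $\mu$ has a $k'$-partition $\mathcal P$ with $\mu([G]_{\mathcal P})\le\mu(G)+\tau$ for all $k$-simple $G$. Refining $\mathcal P$ preserves this property.*

*Proof.* (a) For each sign pattern on $U$, consider the cone of affine functions that are $\ge0$, $=0$ or $\le0$ at each point, as the pattern prescribes. This polyhedral cone has a generating set whose size is bounded in terms of $|U|$ and $D$. Let $\mathcal Q(U)$ be the partition defined by all generators of all these cones.

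By Carathéodory's theorem, $f$ is a combination, with positive coefficients, of at most $D+1$ generators of the cone of its own pattern. Let $W_f$ be their wedge. These generators never have opposite signs at a point of $U$, so $W_f$ misses $U$. Outside $W_f$, their signs determine the sign of $f$.

(b) By (V2), choose $U$ of bounded size meeting every wedge of mass greater than $\tau/k$, and take $\mathcal P=\mathcal Q(U)$. If $f_1,\dots,f_k$ define $G$, then $[G]_{\mathcal P}\subseteq G\cup\bigcup_iW_{f_i}$. ∎

*Measurability.* The generators above and the policies $\pi_I$ can be selected semialgebraically. By the Tarski–Seidenberg theorem, $p_H$, $\mathrm{dist}_t$ and the function $M$ below are then semialgebraic. The function $\Psi$ is a countable infimum, over tree depth, of semialgebraic functions. Hence BLUR is Borel measurable.

## B REGRET LOWER BOUND: DETAILS FROM SECTION 3

**Step 1: Choosing hard instances.** Only the first two feature coordinates are used. A word $y$ over $[K]$ names a $K$-adic subinterval of $[0,1]$. Let $c_1,\dots,c_K$ be the midpoints of its $K$ children, and let $z(y)$ be the context in which arm $a$ has features $(-c_a^2/2,\,c_a)$. Under $\beta=(1,\vartheta)$, arm $a$ has score $(\vartheta^2-(\vartheta-c_a)^2)/2$, so the nearest midpoint wins.

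Draw $y\in[K]^{T^2}$ uniformly, and let $\vartheta$ be the midpoint of its interval. The corresponding policy plays $y_i$ at $z(y_{<i})$ for every $i$.

Each user draws a uniform depth $i\in[T^2]$ and has context $z(y_{<i})$. With probability $\Delta=g/(4\log K)$, arm $y_i$ pays $1$ and the other arms pay $0$. Otherwise all arms pay $0$, and we call the user a *probe*. Say that a user *errs* if the action is not $y_i$. A user's action is independent of whether that user is a probe. Hence the regret, averaged over $y$, equals $\Delta\,\mathbb E[\#\text{errors}]$.

**Step 2: Adding users in order of depth.** The depths are distinct with probability at least $1/2$. Condition on distinct depths and on the set of probes, and order the users by depth $i_1<\dots<i_T$.

Let $\mathcal D_k$ contain the true data of the first $k$ users in this order, at their true arrival times, and zeros elsewhere. Put $\lambda=g/(4K)$. Let $X_k$ be the number of erring probes among these $k$ users, and let $\Phi_k=\mathbb E_y\mathbb E_{\mathcal A(\mathcal D_k)}\lambda^{X_k}$.

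The variable $X_{k-1}$ does not involve the action of the $k$-th user. So JDP gives
$$\mathbb E_y\mathbb E_{\mathcal A(\mathcal D_k)}\lambda^{X_{k-1}}\le e^\epsilon\Phi_{k-1}.$$
If the $k$-th user is not a probe, then $X_k=X_{k-1}$. If that user is a probe, neither $\mathcal D_k$ nor $X_{k-1}$ depends on $y_{i_k}$. Averaging over $y_{i_k}$ then contributes the factor $(1+(K-1)\lambda)/K\le e^{g/4}/K$. With $T'$ probes in total,
$$\Phi_T\le\exp\{\epsilon T-T'(\log K-g/4)\}.$$

**Step 3: Conclusion.** Apply Jensen's inequality and average over the set of probes. Given distinct depths,
$$\log(1/\lambda)\,\mathbb E[\#\text{errors}]\ \ge\ \big((1-\Delta)(\log K-g/4)-\epsilon\big)T\ \ge\ gT/2 .$$
Multiplying by $\Delta/(2\log(1/\lambda))$ proves Theorem 3.2. ∎

**Proof of Proposition 3.3.** Use the same instances with $\Delta=1$. On the all-zero dataset, $f_t$ is independent of $y$. The number of depths $i$ with $f_t(z(y_{<i}))=y_i$ is then binomial with parameters $T^2$ and $1/K$. By Hoeffding's inequality, it exceeds $3T^2/4$ with probability at most $e^{-T^2/8}$. By group privacy, this probability on the true data is at most $e^{\epsilon T-T^2/8}\le1/2$ for large $T$. So each user errs with probability at least $1/8$. ∎

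## C PROOF OF RESULTS IN SECTION 4

For $v\in\Sigma_\eta$ and $0\le\ell\le L$, let $v^{[\ell]}=(1-\ell/L)v+(\ell/L)\mathbf u$, where $\mathbf u$ is uniform. We will use
$$\|v^{[\ell]}-v^{[\ell+1]}\|\le1/L=L/\Lambda\le\xi,\qquad\log(v_a/v'_a)\le\|v-v'\|/\eta\quad(v,v'\in\Sigma_\eta).\tag{1}$$

### C.1 Construction and privacy

**Step 1: Constants and regular sequences.** Put $\tau=\xi\omega/(15L\Lambda^L)$ and $m_{L+1}=m$. For $\ell=L,\dots,0$, define
$$\tau_\ell=\frac{\tau}{m_{\ell+1}},\qquad k_\ell=(D+1)(1+\lceil1/\tau_\ell\rceil),\qquad m_\ell=m_{\ell+1}+k_\ell+k'(k_\ell,\tau_\ell).$$
Let $\theta=\tau\tau_0/(2L+2)$, and let $k_*$ be the sample size in (V2) for wedges and $\theta$. Let $\Gamma\subset\Sigma_\eta$ be a finite $\tau$-net. Put $Y=2((L+1)|\Gamma|)^{C_*}$, where $C_*$ bounds the number of cells of $\mathcal Q(U)$ for $|U|\le k_*$.

Split $[n]$ into $J=n/b$ consecutive blocks. For a sequence $x$ with empirical measure $\mu$, let
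$$e_j=\sup_{G\ m_0\text{-simple}}\big|\#\{t\in\text{block }j:\ x_t\in G\}-b\mu(G)\big| .$$
Call $x$ *regular* if $\sum_je_j\le\tau n$. By (V1) and Markov's inequality, part (i) holds once $b$ is large. We also require
$$b\ge3^{m_0}/\tau,\qquad b\ge8\log(2Y/\gamma)/(\gamma\omega).\tag{2}$$
None of these constants depends on $n$.

**Step 2: A rule for one block.** A *state* $S$ with $j$ blocks consists of a log $H$ and $jb$ slots. Each slot is blank or holds a context and an action. Let $S^-$ be $S$ without its last block. From $S^-$ we draw a random rule $\hat q$ as follows.

1. Draw $k_*$ independent uniform indices in $[n]$. Let $U$ list the contexts at those indices that are nonblank slots of $S^-$.
2. Give each cell of $\mathcal Q(U)$ an independent uniform pair $(v,\ell)\in\Gamma\times\{0,\dots,L\}$. Toss one fair coin to decide whether to *clip*.
3. For $z$ in a cell with pair $(v,\ell)$, set $\hat q(z)=\hat v^{[\ell]}$. Without clipping, $\hat v=v$. With clipping, $\hat v$ is the projection of $v$ onto the ball of radius $2\xi$ around $p_H(z)$.

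The projection is a convex combination of $v$ and $p_H(z)$, so $\hat q(z)\in\Sigma_\eta$. Define
$$M(S)=\mathbb E\prod_t\hat q(a_t\mid x_t),$$
where the product is over the nonblank slots of the last block. It does not depend on earlier actions.

Changing one context in $S^-$ affects $U$ with probability at most $k_*/n$, and the product lies in $[\eta^b,1]$. Changing one record of $H$ moves each $\hat q(z)$ by at most $2\kappa/n$. Thus, for large $n$,
$$\text{either change alters }M(S)\text{ by a factor of at most }e^{\gamma}.\tag{3}$$

**Step 3: The function $\Psi$.** From a state with at least one block, allow three kinds of move.

- *Erase:* blank one slot, or replace one record of $H$. The weight is $e^\gamma$.
- *Insert:* put a context in a blank slot. This creates $K$ children, one per action, each with weight $e^\gamma$.
- *Collect:* pass from $S$ to $S^-$. The weight is $M(S)$.

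Moves of the first two kinds are *edits*. Consider finite trees of moves that are rooted at $S$ and whose leaves have no blocks. The value of a tree is the sum, over its leaves, of the product of the weights on the path. Let $\Psi(S)$ be the infimum of these values. In particular, $\Psi=1$ on states with no blocks.

Considering trees that begin with a given move, we obtain
$$\Psi(S)\le e^\gamma\Psi(S'),\qquad\Psi(S)\le e^\gamma\sum_{a}\Psi(S+(z,a)),\qquad\Psi(S)\le M(S)\Psi(S^-).\tag{4}$$
Here $S'$ results from an erase move, and $S+(z,a)$ results from filling a given blank slot.

**Step 4: The process and part (ii).** Let $S_j$ be the state formed by $H$ and the first $j$ blocks of $(x,a)$. The process starts alive. While alive, it serves block $j$ using a fresh rule from Step 2, and then survives with probability
$$\frac{\gamma\,\Psi(S_j)}{M(S_j)\Psi(S_{j-1})}\le\gamma .$$
Once dead, it plays uniformly.

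By induction, the probability of producing $S_j$ and surviving is exactly $\gamma^j\Psi(S_j)$. In particular, a state with $\Psi=0$ is never reached alive. Splitting according to the last block served alive gives
$$(1-\gamma)\tilde P\le P(a\mid H,x)\le\tilde P,\qquad\tilde P=\sum_{j=1}^J\gamma^{j-1}\Psi(S_{j-1})M(S_j)K^{jb-n},\tag{5}$$
and also
$$P(a\mid H,x)\ge\gamma^J\Psi(S_J).\tag{6}$$

Sum the $j$-th term of $\tilde P$ over $a_t$. If $t$ lies in block $j$ or later, the result does not depend on $x_t$. Otherwise let $S^\circ$ be $S_{j-1}$ with slot $t$ blank. By (4), for every $x_t$,
$$e^{-\gamma}\Psi(S^\circ)\le\sum_{a_t}\Psi(S_{j-1})\le Ke^\gamma\Psi(S^\circ).$$
Together with (3), this shows that changing $x_t$ alters the summed term by a factor of at most $Ke^{3\gamma}$. Likewise, changing one record alters each term by a factor of at most $e^{2\gamma}$. Since $1/(1-\gamma)\le e^{2\gamma}$, part (ii) follows from (5).

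### C.2 Proof of part (iii)

Fix $H,x,q$ as in (iii), and fix $a$. Let $x^*$ be a regular sequence within distance $\omega n$ of $x$, with empirical measure $\mu$ and deviations $e_j$.

Fix a tree rooted at $S_J$. Along a path, a *point* is an occupant of a slot. It is either *original* or *inserted*, and we say it lies in a set if its context does. An original point is *altered* if $x_t\ne x_t^*$.

**Step 5: Reduction to one path.** We will attach a distribution $q_w\in\Sigma_\eta$ to each point $w$. An original point gets $q(x_t)$. The distribution of an inserted point is fixed before the tree branches on its action $a_w$. We will show that on every path, with $N$ edits in total,
$$\prod_{\text{collect moves}}M\ \ge\ (2Y)^{-J}e^{-\gamma N-\gamma\omega n/8}\prod_{w\text{ collected}}q_w(a_w).\tag{7}$$

This suffices. The last product is at least $q(a\mid x)\prod_{w\text{ inserted}}q_w(a_w)$, and the products over inserted points sum to one over the leaves. The edit weights cancel $e^{-\gamma N}$. Hence
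$$\Psi(S_J)\ge(2Y)^{-J}e^{-\gamma\omega n/8}q(a\mid x),$$
and (iii) follows from (6) and (2).

**Step 6: Choosing the distributions.** For $0\le\ell\le L$, let $\mathcal P_\ell$ be the common refinement of the partitions given by Lemma A.1(b) for $\mu$ and $(k_i,\tau_i)$, $\ell\le i\le L$. Thus $\mathcal P_0$ is the finest, and by (2) it has at most $\tau b$ cells. Along the path we maintain three objects.

*Full cells.* For $\ell\ge1$, a cell $C\in\mathcal P_\ell$ is *full for block $j$* once at least $\Lambda^\ell b\mu(C)$ insertions into block $j$ have fallen in $C$. Points erased later still count. Let $O_{j,\ell}$ be the union of the full cells, and put $O_{j,L+1}=\emptyset$. If $I_j$ is the total number of insertions into block $j$, then
$$\Lambda^\ell b\,\mu(O_{j,\ell})\le I_j.\tag{8}$$

*Abandoned sets.* The sets $B_0,\dots,B_L$ start empty and are updated just before each collect move. When block $j$ is about to be collected, call a wedge *light* if it contains at most $\theta n$ of the points then present in earlier blocks. For each $\ell$, while some light wedge $W$ has $\mu(W\setminus B_\ell)>\tau_\ell$, add $W$ to $B_\ell$. At each addition, declare *lost* all present points that lie in $W$ or belong to block $j$.

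Over the whole path, $B_\ell$ receives at most $1/\tau_\ell\le1/\tau_0$ wedges. So for $n\ge b/\theta$, the number of lost points is at most $(L+1)(\theta n+b)/\tau_0\le\tau n$.

*The cap.* After $N'$ edits, the cap $c$ is the largest $\ell\in[L]$ with $N'\ge\Lambda^\ell\omega n$, or $0$ if there is none. While $c<L$, stability shows that the current log $H'$ satisfies $\|p_{H'}-p_H\|\le\kappa\Lambda^L\omega\le\xi$. Therefore
$$c<L\quad\Longrightarrow\quad\|q-p_{H'}\|\le2\xi.\tag{9}$$

Let $\lambda_j(z)$ be the largest $\ell\in[L]$ with $z\in O_{j,\ell}\cup B_\ell$, or $0$ if there is none. It can only increase along the path.

A point $w$ inserted into block $j$ at $z$ has *birth level* $\lambda_w=\lambda_j(z)$, evaluated just before the insertion. Its *birth cap* $c_w$ is the cap just after the insertion. We set
$$q_w=q(z)^{[\min(\lambda_w,c_w)]}.$$

Three facts follow from these definitions.

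- **(F1)** Let $G$ be a union of cells of $\mathcal P_\ell$, with $\ell\ge1$. At most $\Lambda^\ell b\mu(G)+\tau b$ points with $\lambda_w<\ell$ are inserted into block $j$ inside $G$, since each of them arrives before its cell is full.
- **(F2)** Let $G$ be a union of cells of $\mathcal P_0$. Block $j$ has at most $b\mu(G)+e_j$ unaltered original points in $G$.
- **(F3)** Consider a point that is collected without being lost. If it is original, it lies in no $B_\ell$ at that time. If it is inserted, it lies in no $B_\ell$ with $\ell>\lambda_w$.

**Step 7: A good rule for the collected block.** Consider the collection of block $j$, after the update of the sets $B_\ell$, and let $c$ be the current cap. By (V2), with probability at least $1/2$ every wedge disjoint from the sample $U$ is light. Call such a sample *good*, and fix one.

For $1\le\ell\le L+1$, let $\mathcal F_\ell$ consist of the affine functions defining $q$, together with those defining $\mathcal P_i$ and $B_i$ for $\ell\le i\le L$. Then $|\mathcal F_\ell|\le m_\ell$. With the wedges of Lemma A.1(a), put
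$$V_\ell=\bigcup_{f\in\mathcal F_{\ell+1}}W_f,\qquad0\le\ell\le L.$$
Each $V_\ell$ is a union of cells of $\mathcal Q(U)$, and
$$q\text{ and }\max(\lambda_j,\ell)\text{ are constant on each cell of }\mathcal Q(U)\text{ outside }V_\ell.\tag{10}$$
Each $W_f$ is light, so $\mu(W_f\setminus B_\ell)\le\tau_\ell$. Moreover, $W_f\setminus B_\ell$ is $k_\ell$-simple. Lemma A.1(b) gives
$$\mu\big([V_\ell\setminus B_\ell]_{\mathcal P_\ell}\big)\le2m_{\ell+1}\tau_\ell=2\tau.\tag{11}$$

Now consider the following outcome of Step 2, which has probability at least $1/Y$ given $U$.

- On each cell, $v$ is within $\tau$ of some value that $q$ takes there.
- The level of the cell is $\min(\hat\lambda,c)$, where $\hat\lambda$ is the maximum of $\lambda_j$ over the cell.
- Clipping is used exactly when $c<L$.

Let $\hat q$ be the resulting rule. Call $\|q_w-\hat q(z)\|$ the *error* of a point $w$ of block $j$ with context $z$. By (9), clipping never moves $v$ away from $q(z)$, and it guarantees $\|\hat v-q(z)\|\le4\xi$.

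Choose the good sample for which the total error $E_j$ of the block is largest. By (1),
$$M\ge(2Y)^{-1}e^{-E_j/\eta}\prod_{w\text{ in block }j}q_w(a_w).\tag{12}$$

**Step 8: Counting exceptional points.** A collected point is *exceptional* if it is lost or belongs to one of the following four groups. We count the members of each group that are not lost.

*(a) Inserted points lying in $V_\ell\cup O_{j,\ell+1}$ for some $\ell$ with $\lambda_w<\ell\le L$.* By (F3), such a point lies in $[V_\ell\setminus B_\ell]_{\mathcal P_\ell}\cup O_{j,\ell+1}$, which is a union of cells of $\mathcal P_\ell$. By (F1), (8) and (11), there are at most $3\Lambda^L\tau b+I_j/\Lambda$ of them for each $\ell$ and $j$. The total is at most $3L\Lambda^L\tau n+\xi N$.

*(b) Unaltered original points lying in $V_0\cup\bigcup_\ell O_{j,\ell}$.* By (F2), (F3), (8) and (11), block $j$ has at most $2\tau b+LI_j/\Lambda+e_j$ of them. The total is at most $3\tau n+\xi N$.

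*(c) Inserted points collected under a cap $c\ge c_w+2$.* Such a point was inserted at an edit whose index is less than $\Lambda^{c_w+1}\omega n\le N/\Lambda$. There are at most $\xi N$ of them.

*(d) Altered points collected under a cap $c\ge1$.* If there are any, then $N\ge\Lambda\omega n$. So there are at most $\omega n\le\xi N$ of them.

Including the lost points, at most $4\xi N+(3L\Lambda^L+4)\tau n$ points are exceptional. Each has error at most $2$.

**Step 9: The remaining points.** An unaltered original point that is not exceptional has $\lambda_j(z)=0$ and $z\notin V_0$. By (10), $\hat\lambda=0$ and $q$ is constant on its cell. Its error is at most $\tau$.

An altered point that is not exceptional is collected under the cap $c=0$. The rule is then clipped and has level $0$, so the error is at most $4\xi$.

Finally, let $w$ be an inserted point that is not exceptional. There are two cases.

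- If $\lambda_w=L$, then $\hat\lambda=L$.
- If $\lambda_w<L$, then (F3) and exclusion from (a) give $\lambda_j(z)\le\lambda_w+1$ and $z\notin V_{\lambda_w+1}$. By (10), $\hat\lambda\le\lambda_w+1$ and $q$ is constant on the cell.

In both cases $\lambda_w\le\hat\lambda\le\lambda_w+1$, and exclusion from (c) gives $c_w\le c\le c_w+1$. So $\ell=\min(\hat\lambda,c)$ differs from $\min(\lambda_w,c_w)$ by at most one, and the error is at most
$$\xi+(1-\ell/L)\,\|q(z)-\hat v\| .$$
If $c<L$, the second term is at most $4\xi$ by clipping. If $c=L$ and $\lambda_w<L$, it is at most $\tau$. If $c=\lambda_w=L$, it vanishes. The error is therefore at most $5\xi$.

Adding all contributions and using the definition of $\tau$,
$$\sum_jE_j\le13\xi N+4\xi\omega n+(6L\Lambda^L+9)\tau n\le13\xi N+5\xi\omega n .$$
Since $\xi=\gamma\eta/40$, this is at most $\eta(\gamma N+\gamma\omega n/8)$. Multiplying (12) over the blocks gives (7), which completes the proof of Theorem 4.1. ∎

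## D PROOFS IN SECTION 5

### D.1 Choice of constants

Under uniform exploration, $K\mathbf r_t(a_t)\mathbb 1\{\pi(x_t)=a_t\}$ is an unbiased estimate of the value of $\pi$. By (V1), we may fix $k$ so that, when $I$ has distinct entries, the expected value of $\pi_I$ is within $\alpha$ of the supremum over $m_*$-simple policies. Put $\eta=\alpha/(2K)$ and $\kappa=2k/\alpha$. Then $p_H$ takes values in $\Sigma_{2\eta}$.

For neighbors $H,H'$, the changed record is sampled with probability at most $k/n_0\le k/(\alpha n)$. Hence
$$n(p_H-p_{H'})=\rho\,(A_1-A_2),\qquad0\le\rho\le\kappa/2,\tag{13}$$
where $A_1,A_2$ are mixtures of $m_*$-simple policies. In particular, the family is $\kappa$-stable. With $\xi,L,\Lambda$ as in Theorem 4.1, set
$$\vartheta_0=\min\Big\{\frac{\xi}{2\kappa},\frac{\gamma\eta^2}{2\kappa^2}\Big\},\qquad\omega=\min\Big\{\frac{\xi}{\kappa\Lambda^L},\frac{\vartheta_0}4\Big\}.$$

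Define the extrapolated rule
$$p^\vartheta=p_H+\vartheta\,n(p_H-p_{H'}),$$
so that $p^0=p_H$ and $p^{-1/n}=p_{H'}$. For $|\vartheta|\le\vartheta_0$, it is within $\xi/2$ of $p_H$.

By (13) and (V3), there is a constant $m$ with the following property. Each such $p^\vartheta$ is within $\min\{\xi/2,\gamma\omega\eta/4\}$ of an $m$-simple function $q$ whose coordinates sum to one. Then $\|q-p_H\|\le\xi\le\eta$, so $q$ takes values in $\Sigma_\eta$. We apply Theorem 4.1 with these constants to obtain $b$, the regular sequences and $P$.

**Lemma D.1.** *Let $n$ be large, and suppose $\mathrm{dist}_u\le\omega n$. Then for all actions $a_{\le u}$, with the contexts suppressed from the notation:*

*(a) $p_H(a_{\le u})\le e^{\gamma\omega n/2}P(a_{\le u}\mid H)$.*

*(b) For every neighbor $H'$, $\ p_H(a_{\le u})\le e^\gamma p_{H'}(a_{\le u})+e^{-\gamma\omega n/2}P(a_{\le u}\mid H)$.*

*Proof.* Complete $x_{\le u}$ with the tail of a regular sequence attaining $\mathrm{dist}_u$. Since $P$ is online, this does not affect $P(a_{\le u}\mid H)$. Apply Theorem 4.1(iii) to the approximation $q$ of $p^\vartheta$, sum over the later actions, and use (1). This gives
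$$P(a_{\le u}\mid H)\ge e^{-\gamma\omega n/2}\,p^\vartheta(a_{\le u})\qquad(|\vartheta|\le\vartheta_0).\tag{14}$$
Taking $\vartheta=0$ proves (a).

For (b), let $F(\vartheta)=\log p^\vartheta(a_{\le u})$. On $[-\vartheta_0,\vartheta_0]$ we have $-n\kappa^2/\eta^2\le F''\le0$. If $F(0)-F(-1/n)\le\gamma$, we are done. Otherwise concavity gives $F'(-1/n)>\gamma n$, so $F'(0)\ge\gamma n/2$ for large $n$. Then
$$F(\vartheta_0)-F(0)\ge\vartheta_0n\Big(\frac\gamma2-\frac{\vartheta_0\kappa^2}{2\eta^2}\Big)\ge\frac{\gamma\vartheta_0n}{4}\ge\gamma\omega n .$$
Now (14) at $\vartheta_0$ gives $p_H(a_{\le u})\le e^{-\gamma\omega n/2}P(a_{\le u}\mid H)$. ∎

### D.2 Proof of Theorem 5.1

The exploration actions do not depend on the data, so we may condition on all of them. Let $\varphi_x(u)$ be the probability that $\Theta\le\omega n$ and that the test in line 4 lets exactly $u$ users be served by $p_H$. If $\varphi_x(u)>0$, then $\mathrm{dist}_u\le\omega n$. The last $n$ actions have law $A+\alpha'\bar P$, where
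$$A=(1-\alpha)\sum_{u=0}^n\varphi_x(u)\,p_H(a_{\le u})K^{u-n},\qquad\bar P=\frac1{n+1}\sum_{u=0}^nP(a_{\le u}\mid H)K^{u-n},$$
and $\alpha'\ge\alpha$ does not depend on the data. The process $\bar P$ inherits Theorem 4.1(ii), because it only overwrites an independently chosen suffix of the actions. Take $n$ so large that
$$(n+1)e^{-\gamma\omega n/4}\le\gamma\alpha,\qquad\mathbb P(\Theta=\lfloor\omega n\rfloor)\le e^{-3\gamma\omega n/4}.$$

**Case 1: The user is in the exploration phase.** The two logs are neighbors. By Lemma D.1(b), $A_H\le e^\gamma A_{H'}+\gamma\alpha\bar P_H$. Therefore
$$A_H+\alpha'\bar P_H\le e^\gamma A_{H'}+(1+\gamma)\alpha'\bar P_H\le e^{6\gamma}\big(A_{H'}+\alpha'\bar P_{H'}\big).$$

**Case 2: The user arrives later.** This user's rewards are never read. Let $x,x'$ differ at time $t$, so that each $\mathrm{dist}_i$ changes by at most one.

Suppose that exactly $u$ users are served under $x$ and that $\Theta<\lfloor\omega n\rfloor$. Increase $\nu_0$ by one and, if $u<n$, increase $\nu_{u+1}$ by two. Then exactly $u$ users are served under $x'$, and still $\Theta\le\omega n$. This map is injective and loses a factor of at most $e^{3\gamma}$ in probability. Hence
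$$\varphi_x(u)\le e^{3\gamma}\varphi_{x'}(u)+e^{-3\gamma\omega n/4}\,\mathbb 1\{\mathrm{dist}_u(x)\le\omega n\}.$$

By Lemma D.1(a), the second term contributes at most $\gamma\alpha\bar P_x$ to $A_x$. Also, $\sum_{a_t}p_H(a_{\le u})K^{u-n}$ does not depend on $x_t$. Therefore
$$\sum_{a_t}(A_x+\alpha'\bar P_x)\le e^{3\gamma}\sum_{a_t}A_{x'}+(1+\gamma)\alpha'\sum_{a_t}\bar P_x\le Ke^{6\gamma}\sum_{a_t}(A_{x'}+\alpha'\bar P_{x'}).$$

In both cases the bound holds for every value of the other users' actions. Summing over any event proves the theorem. ∎

### D.3 Proof of Theorem 5.2

Exploration costs at most $\alpha T+b$. Compare the remaining rounds with an ideal learner that always plays $p_H$. Its regret per round is at most $2\alpha+k^2/n_0$. The three contributions are the uniform component of $p_H$, the error of $\pi_I$, and repeated entries in $I$.

BLUR can be coupled to agree with this learner except on the following events:

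- The coin in line 3 shows heads, which has probability $\alpha$.
- The contexts are not regular, which has probability at most $\alpha$.
- $\Theta>\omega n$ or $\max_{t\ge1}\nu_t>\sqrt n$, which has probability $o(1)$.

Hence $R(T)\le5\alpha T+o(T)$, uniformly over distributions. Enlarging $T_0$ if necessary gives $R(T)\le6\alpha T$. ∎
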